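\documentclass[10pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\cc}{\mathrm{cc}}
\newcommand{\spc}{\mathrm{sp}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\var}{\mathrm{var}}

\title{On the threshold for read-once resolution refutations\\ in random $k$CNF formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a constant factor, how many clauses a random $k$CNF formula on $n$ variables needs in order to have a read-once resolution (ROR) refutation. For every fixed $k\ge 3$, the answer is $n^{k-1}/(\log n)^{2k-4}$. Above a constant multiple of this number, a polynomial time algorithm finds, with high probability, an ROR refutation that resolves on no variable twice. For $k=3$ the threshold is $n^2/\log^2 n$. The best previous bound for polynomial size resolution refutations of any kind, due to Beame, Karp, Pitassi and Saks, required order $n^2/\log n$ clauses.

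More generally, let the ratio $\Delta$ of clauses to variables be at least a sufficiently large constant, and put $H=1+n/(\Delta^{1/(k-2)}\log\Delta)$. We show that, with high probability, resolution width and clause space are $\Theta(H)$, while tree-like refutation size and copy complexity are $2^{\Theta(H)}$ up to polynomial factors. Backtracking with a simple look-ahead rule attains the bound on tree-like size.
\end{abstract}

\section{Introduction}

A resolution refutation is {\em read-once} if it uses no clause twice. Such a refutation is never longer than the formula that it refutes, but it need not exist. Iwama and Miyano \cite{IM95} proved that deciding its existence is {\bf NP-complete}. Kleine B\"uning, Wojciechowski and Subramani \cite{KWS16} took up this problem for $2$CNF formulas, and considered two related notions. The first is the Var-ROR refutation, which resolves on each variable at most once. It corresponds to a minimal unsatisfiable sub-formula with one more clause than variables \cite{DDKB98,Sze01}; see \cite{KC26} for recent work on finding these. The second is copy complexity, the number of copies of each clause that must be supplied before a read-once refutation exists.

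These results concern the worst case. They do not say how much is lost on a typical formula by insisting on a read-once refutation, or whether such a refutation is then hard to find. We answer both questions for random $k$CNF formulas with $n$ variables and $m=\Delta n$ clauses, where $k\ge 3$ is fixed.

Random formulas have been a benchmark for resolution since the exponential lower bound of Chv\'atal and Szemer\'edi \cite{CS88}. Beame, Karp, Pitassi and Saks \cite{BKPS02} showed that backtracking with unit propagation and a fixed variable order yields tree-like refutations of size
\[2^{O(n/\Delta^{1/(k-2)})}\,n^{O(1)},\]
and that the exponent has the correct order for that algorithm. This bound is polynomial when $m=\Omega(n^{k-1}/(\log n)^{k-2})$. To our knowledge, it has not been improved, even for unrestricted resolution. In the other direction, Ben-Sasson and Galesi \cite{BG03} proved nearly matching lower bounds. For $k=3$ and any fixed $\varepsilon>0$, these are $\Omega(n/\Delta^{1+\varepsilon})$ for clause space and $2^{\Omega(n/\Delta^{1+\varepsilon})}$ for tree-like size.

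We close this gap, and it turns out that the known upper bound is not optimal. Put
\[m^*=\frac{n^{k-1}}{(\ln n)^{2k-4}}\qquad\text{and}\qquad H=1+\frac{n}{\Delta^{1/(k-2)}\ln\Delta}.\]
We obtain the following results. Each holds with high probability, with constants that depend only on $k$.
\begin{enumerate}
\item If $m\ge Cm^*$, then a polynomial time algorithm finds a Var-ROR refutation (Theorem \ref{thm:var}). If $m\le cm^*$, then no ROR refutation exists. If $m=o(m^*)$, then no tree-like refutation of polynomial size exists (Corollary \ref{cor:threshold}).
\item If $\Delta$ is at least a sufficiently large constant, then the width and clause space of unrestricted resolution are $\Theta(H)$. Tree-like size and copy complexity are $2^{\Theta(H)}$, up to polynomial factors (Theorem \ref{thm:tight}).
\item In the same range of $\Delta$, backtracking with look-ahead refutes the formula in time $2^{O(H)}n^{O(1)}$ (Theorem \ref{thm:look}).
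\end{enumerate}
Thus Var-ROR, the most restrictive of these schemes, succeeds within a constant factor of the density at which tree-like resolution first becomes efficient. At that density, the bound of \cite{BKPS02} is $n^{O(\log n)}$.

The reason is easiest to see for $k=3$ and $m=n^2/L$, with $L$ polylogarithmic. Unit propagation becomes self-sustaining once order $L$ variables have been assigned. Reaching this point by plain branching costs $2^{\Theta(L)}$. Before that point, a typical literal implies only a few others. However, among the $n$ variables there are rare ones for which {\em both} values start a chain of about $\log n$ implications. Branching on these reduces the number of decisions to $O(L/\log n)$.

A logarithmic gain from rare seeds was found by Feige, Krivelevich and Reichman \cite{FKR17} for contagious sets in random graphs, and sharpened by Angel and Kolesnik \cite{AK18}. There, a single good sequence of seeds suffices. A refutation needs the gain for both values of every decision, on every branch. Look-ahead rules have long been used in practice on random formulas \cite{LA97}. Our lower bound follows the matching method of \cite{BG03}, which Atserias \cite{Ats04} applied to width. We run it with an expansion parameter of order $1/\log\Delta$, using a closure operator of the kind familiar from sparse random graphs \cite{SS88}.

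Section \ref{sec:prelim} fixes the terminology and the random model. Section \ref{sec:forks} shows that good branching variables exist under every small partial assignment. We use them in Section \ref{sec:var} to construct Var-ROR refutations. The lower bound appears in Section \ref{sec:width}. Section \ref{sec:copy} analyzes look-ahead and derives the tight bounds. Section \ref{sec:conc} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

A formula is a set of clauses, and $\var(C)$ is the set of variables of a clause $C$. A resolution step derives $(\alpha\vee\beta)$ from $(\alpha\vee x)$ and $(\neg x\vee\beta)$. We call $x$ its resolution variable. A refutation is a derivation of the empty clause $\sqcup$.

\begin{definition}
A refutation is {\bf tree-like} if each derived clause is used at most once, although it may be derived again. Its {\bf size} is the total number of uses of input clauses. We write $T(\Phi)$ for the least size of a tree-like refutation of $\Phi$.
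\end{definition}

\begin{definition}
The {\bf copy complexity} $\cc(\Phi)$ is the least $c$ such that some tree-like refutation uses each clause of $\Phi$ at most $c$ times. A refutation with $c=1$ is an {\bf ROR} refutation. It is a {\bf Var-ROR} refutation if, in addition, its resolution variables are pairwise distinct.
\end{definition}

It follows from the definitions that
\begin{equation}\label{eq:cc}
T(\Phi)/|\Phi|\ \le\ \cc(\Phi)\ \le\ T(\Phi).
\end{equation}

The next two measures range over all resolution refutations, tree-like or not.

\begin{definition}
The {\bf width} $w(\Phi)$ is the least $w$ such that $\Phi$ has a refutation whose clauses all have at most $w$ literals. The {\bf clause space} $\spc(\Phi)$ is the least number of clauses that must be held in memory at once to refute $\Phi$, when input clauses may be loaded, and stored clauses erased, at any time.
\end{definition}

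All four measures are taken to be infinite on satisfiable formulas. None of them increases when clauses are added. We use two published inequalities.

\begin{lemma}\label{lem:cited}
Let $\Phi$ be unsatisfiable, with at most $k$ literals per clause. Then $T(\Phi)\ge 2^{w(\Phi)-k-1}$ {\rm\cite{BW01}} and $\spc(\Phi)\ge w(\Phi)-k$ {\rm\cite{AD08}}.
\end{lemma}

A partial assignment $\rho$ is a set of literals on distinct variables, all regarded as true. A clause is {\em unit under $\rho$} if one of its literals $z$ is unassigned and the others are false. We then say that it {\em implies} $z$.

\begin{definition}
A {\bf search tree} for $\Phi$ is a binary tree in which each inner node queries a variable, no variable is queried twice on a branch, and each leaf is labeled by a clause of $\Phi$ that its branch falsifies. The {\bf rank} of a leaf is $0$. A node whose children have ranks $r_0$ and $r_1$ has rank $\max(r_0,r_1)$ if $r_0\ne r_1$, and rank $r_0+1$ otherwise.
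\end{definition}

The following facts are standard \cite{BW01,ET01}.

\begin{lemma}\label{lem:tree}
Let $\Phi$ have at most $k$ literals per clause, and a search tree with $N$ leaves and rank $r$. Then
\[T(\Phi)\le N,\qquad \spc(\Phi)\le r+2,\qquad w(\Phi)\le r+k.\]
If no two inner nodes query the same variable, then the tree yields a Var-ROR refutation with fewer than $N$ steps.
\end{lemma}

\begin{proof}
Working upward, give each node a clause that its branch falsifies. If the clauses of both children contain the queried variable, take their resolvent. Otherwise, copy one that does not contain it. The root receives $\sqcup$, and discarding unused steps leaves a tree-like refutation. Evaluating the child of larger rank first keeps at most $r+2$ clauses in memory.

For the width, we use induction on the tree. The case of a single leaf is trivial. Let the root query $x$. One subtree, say the one for $x=1$, has rank at most $r-1$. By induction, $\Phi$ derives $(\neg x)$ or $\sqcup$ in width $(r-1+k)+1$. Resolving $(\neg x)$ with input clauses gives the restriction of $\Phi$ by $x=0$, and the induction hypothesis applies to the other subtree.

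Finally, suppose that the queried variables are distinct. Then so are the resolution variables. The refutation is itself a search tree, in which the clause at each leaf contains the variable queried at its parent. The corresponding literal is falsified on no other branch. Hence no input clause is used twice.
\end{proof}

We now describe the random model. Throughout, $k\ge 3$ is fixed, and constants depend only on $k$ unless stated otherwise.

\begin{definition}
The {\bf random formula} $\Phi_k(n,m)$ contains each of the $2^k\binom nk$ clauses on $k$ distinct variables independently with probability $p=m/\big(2^k\binom nk\big)$. Its {\bf density} is $\Delta=m/n$.
\end{definition}

Thus $m$ is the expected number of clauses, and it may depend on $n$. An event holds {\em with high probability} (w.h.p.) if its probability tends to $1$ as $n\to\infty$. From now on $\Phi=\Phi_k(n,m)$, and $n$ is large.

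The proofs use the parameters
\[L=\max\{1,(np)^{-1/(k-2)}\}\qquad\text{and}\qquad R=n/L.\]
They satisfy
\begin{equation}\label{eq:p}
p\ \ge\ \frac{1}{nL^{k-2}},\qquad\text{with equality if } L>1.
\end{equation}
If $L>1$, then $R^{k-2}=n^{k-1}p=\Theta(\Delta)$. If $L=1$, then $R=n$ and $\Delta=\Omega(n^{k-2})$. We fix a constant $\Delta_0$ so large that $\Delta\ge\Delta_0$ makes $R$ exceed each of the finitely many constants required below. For $\Delta\ge\Delta_0$, both cases give
\begin{equation}\label{eq:H}
1+\frac{L}{\ln R}=\Theta(H).
\end{equation}

\section{Chains and Forks}
\label{sec:forks}

In this section, we prove that every small partial assignment admits many branching variables that make substantial progress on both sides. We assume that $\Delta\ge\Delta_0$.

\begin{definition}
A {\bf chain} of length $s$ over $\rho$ is a sequence of literals $y_1,\ldots,y_s$ on distinct variables outside $\rho$, such that each $y_i$ with $i\ge 2$ is implied by a clause of $\Phi$ that is unit under $\rho\cup\{y_1,\ldots,y_{i-1}\}$. A {\bf fork} of length $s$ over $\rho$ is a pair of such chains that start with complementary literals $x$ and $\neg x$ and share no other variable.
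\end{definition}

\begin{example}
Let $\rho=\{a\}$, and suppose that $\Phi$ contains
\[(\neg a\vee\neg x\vee u),\quad(\neg x\vee\neg u\vee v),\quad(\neg a\vee x\vee y),\quad(\neg a\vee\neg y\vee z).\]
The chains $x,u,v$ and $\neg x,y,z$ form a fork of length $3$. One decision on $x$ assigns three new variables in either branch.
\end{example}

The attainable length of a fork depends on $|\rho|$. To describe it, put
\[M_0=\lceil LR^{0.3}\rceil,\qquad M_1=\lceil LR^{0.55}\rceil,\qquad K=LR^{0.59},\qquad B=\lfloor R^{0.31}\rfloor.\]
For $u>0$, let
\[g(u)=-\ln\Big(1-\exp\big(-\tfrac12(u/k)^{k-2}\big)\Big),\]
and let $g_i=g(i/L)$. We will see that the $i$th literal of an assignment can be obtained by extending a chain with probability at least $e^{-g_i}$.

\begin{lemma}\label{lem:blocks}
The set $\{1,\ldots,M_0\}$ can be partitioned into $d=O(H)$ intervals, called blocks, each with at most $B$ elements, such that every block $[a,b]$ with $b>a$ satisfies
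\[a\ge k-1\qquad\text{and}\qquad\sum_{i=a+1}^{b}g_i\le\frac{\ln R}{40}.\]
\end{lemma}

\begin{proof}
The function $g$ is positive and decreasing. It grows logarithmically as $u\to 0$ and decays at least exponentially as $u\to\infty$. Hence $\gamma=\int_0^\infty g(u)\,du$ is finite, and $\sum_{i\ge1}g_i\le\gamma L$.

Make each of $1,\ldots,k-2$ a block by itself. Form the remaining blocks from left to right, each as long as the conditions allow. Apart from the last one, each of these blocks $[a,b]$ either has $B$ elements or satisfies $\sum_{i=a+1}^{b+1}g_i>(\ln R)/40$. The ranges $[a+1,b+1]$ are pairwise disjoint. Therefore
\[d\le k-1+\frac{M_0}{B}+\frac{40\gamma L}{\ln R}.\]
Since $M_0/B\le 4LR^{-0.01}=O(L/\ln R)$, the claim follows from (\ref{eq:H}).
\end{proof}

Fix this partition. For $0\le j<M_0$, let $b(j)$ be the last element of the block that contains $j+1$.

\begin{lemma}\label{lem:main}
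W.h.p., the following hold simultaneously for all partial assignments $\rho$.
\begin{enumerate}
\item If $|\rho|<M_0$, then there are at least $K$ pairwise variable-disjoint forks of length $b(|\rho|)-|\rho|$ over $\rho$. A deterministic polynomial time procedure finds them.
\item If $M_0\le|\rho|<M_1$, then the clauses that are unit under $\rho$ imply literals on at least $K$ distinct variables.
\item If $|\rho|\ge M_1$, then $\rho$ falsifies a clause of $\Phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
In part 3, it suffices to consider $|\rho|=M_1$. The number of partial assignments with at most $M_1$ literals is at most
\[(2en/M_1)^{M_1}\le R^{M_1}\le\exp(2LR^{0.55}\ln R).\]
We show that a fixed $\rho$ fails with probability $\exp(-\Omega(LR^{0.6}))$. Since $R$ is large and $LR^{0.6}\ge n^{0.6}$, a union bound then proves the lemma. We use the Chernoff bound in the following form: a binomial variable with mean $\mu$ is less than $\mu/2$ with probability at most $e^{-\mu/8}$.

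\smallskip
{\em Part 1.} Let $j=|\rho|$ and $s=b(j)-j$, so that $1\le s\le B$. The procedure first marks the variables of $\rho$, and it never removes a mark. It then performs $t=\lfloor n/(8B)\rfloor$ trials. A trial marks the first unmarked variable $x$ and tries to grow a chain of length $s$ from $x$, and then one from $\neg x$.

To extend a chain $y_1,\ldots,y_h$ with $h<s$, the procedure inspects all possible clauses
\[(\neg a_1\vee\cdots\vee\neg a_{k-2}\vee\neg y_h\vee z),\]
where $a_1,\ldots,a_{k-2}$ are distinct members of $\rho\cup\{y_1,\ldots,y_{h-1}\}$ and $z$ is an unmarked variable. If one of these clauses is in $\Phi$, the procedure takes the first, marks $z$ and sets $y_{h+1}=z$. Otherwise, the trial fails. The successful trials yield pairwise variable-disjoint forks. At most $M_0+2Bt\le n/2$ variables are ever marked.

No clause is inspected in two different extension steps. Indeed, an inspected clause has exactly one unmarked variable, and $\neg y_h$ is its literal on the most recently marked of the others. Since marks are permanent, two steps that inspect the same clause would have the same literal $y_h$. But each literal is extended at most once.

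Consider a step that looks for $y_{h+1}$, and put $i=j+h+1$. Since $i$ is not the first element of its block, we have $i\ge k$. The number of clauses inspected in this step is at least
\[\binom{i-2}{k-2}\frac n2\ \ge\ \Big(\frac ik\Big)^{k-2}\frac n2.\]
By (\ref{eq:p}), the step succeeds with probability at least $e^{-g_i}$, conditioned on all earlier inspections. By Lemma \ref{lem:blocks}, each trial therefore succeeds with conditional probability at least
\[\exp\Big(-2\sum_{i=j+2}^{b(j)}g_i\Big)\ \ge\ R^{-0.05}.\]
We have $t\ge nR^{-0.31}/16$. Thus the number of successful trials stochastically dominates a binomial variable with mean at least $LR^{0.64}/16\ge 2K$. The Chernoff bound gives the required estimate.

\smallskip
{\em Part 2.} At least $n/2$ variables are unassigned. For each such variable $z$, there are at least $\binom{M_0}{k-1}$ possible clauses consisting of $z$ and $k-1$ false literals. By (\ref{eq:p}),
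\[p\binom{M_0}{k-1}\ \ge\ k^{-k}R^{0.3(k-1)-1}\ \ge\ k^{-k}R^{-0.4}.\]
Hence $z$ is implied with probability at least $k^{-k}R^{-0.4}/2$. These events are independent for different $z$, and the expected number that occur is at least $k^{-k}LR^{0.6}/4\ge 2K$. The Chernoff bound applies again.

\smallskip
{\em Part 3.} The assignment $\rho$ falsifies $\binom{M_1}{k}$ possible clauses, and
\[p\binom{M_1}{k}\ \ge\ k^{-k}LR^{0.55k-1}\ \ge\ k^{-k}LR^{0.65}.\]
The probability that $\Phi$ contains none of them is at most $\exp(-k^{-k}LR^{0.65})$.
\end{proof}

Because Lemma \ref{lem:main} covers all partial assignments at once, we may apply it to assignments that are chosen after examining $\Phi$.

\section{Var-ROR Refutations of Random Formulas}
\label{sec:var}

We now assemble forks into a search tree. When the tree is small, the supply of disjoint forks lets us avoid every variable that has been used before.

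\begin{theorem}\label{thm:var}
For every $k\ge3$, there are a constant $C$ and a deterministic polynomial time algorithm with the following property. If $m\ge Cm^*$, then w.h.p.\ the algorithm, given $m$ and $\Phi_k(n,m)$, outputs a Var-ROR refutation with at most $n^{0.6}$ steps.
\end{theorem}

\begin{proof}
If $m\ge Cm^*$, then $\Delta^{1/(k-2)}\ge C^{1/(k-2)}n/\ln^2 n$. For large $n$, it follows that
\[L=O(\ln^2n),\qquad R\ge n^{0.9},\qquad H\le 1+2C^{-1/(k-2)}\ln n.\]
Since $d=O(H)$, we can choose $C$ so that $2^d\le n^{0.03}$ for large $n$. As $R^{0.04}\ge n^{0.036}$, we obtain
\begin{equation}\label{eq:room}
2^dM_1\ \le\ 2n^{0.03}LR^{0.55}\ <\ K\ \le\ n^{0.6}.
\end{equation}

Assume the conclusion of Lemma \ref{lem:main}. We grow a search tree, starting from a single open leaf. Let $X$ denote the set of variables queried anywhere in the current tree. While there is an open leaf, let $\rho$ be the assignment on its branch, and proceed as follows.
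\begin{enumerate}
\item If $|\rho|<M_0$, choose a fork from part 1 of the lemma that avoids $X$. Query its first variable. Below each answer, query the remaining variables of the corresponding chain in order. An answer that contradicts the chain leads to a {\em side leaf}, labeled by the clause that implies the contradicted literal. The ends of the two chains become open leaves.
\item If $M_0\le|\rho|<M_1$, query a variable outside $X$ on which a literal is implied. One answer leads to a side leaf, and the other to an open leaf.
\item If $|\rho|=M_1$, close the leaf by labeling it with a falsified clause.
\end{enumerate}

We check that the choices in steps 1 and 2 are always possible. Each fork advances a branch to the end of a block, so a branch passes through at most $d$ forks. At any time, therefore, at most $2^d$ leaves are not side leaves. Each of them has depth at most $M_1$, and every inner node lies above one of them. By (\ref{eq:room}),
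\[|X|\le 2^dM_1<K.\]
Thus $X$ misses at least one of the disjoint forks in step 1, and at least one of the implied variables in step 2.

The construction ends with a search tree that has fewer than $K$ inner nodes, all querying different variables. Lemma \ref{lem:tree} converts it into a Var-ROR refutation. Each step takes polynomial time. If a required choice is unavailable, the algorithm stops, so it runs in polynomial time on every input.
\end{proof}

\section{The Width of Random Formulas}
\label{sec:width}

We next prove the matching lower bound. For a set $U$ of variables, let $\Phi[U]$ be the set of clauses of $\Phi$ whose variables all lie in $U$. Put
\[\eta=\frac1{\ln R},\qquad\beta=\frac1{64e^8},\qquad r=\beta L.\]
We assume that $\Delta\ge\Delta_0$, and in particular that $\eta\le1/8$.

\begin{lemma}\label{lem:sparse}
Suppose that $L>\ln R$. Then w.h.p.\ every set $U$ of at most $r$ variables satisfies $|\Phi[U]|\le(1-2\eta)|U|$.
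\end{lemma}

\begin{proof}
Fix a size $s$ with $1\le s\le r$. Let $u=s/L$, and let $t$ be the least integer greater than $(1-2\eta)s$. Then $t\ge s/2$. A set of $s$ variables supports at most $2^k\binom sk\le 2s^k$ possible clauses. Since equality holds in (\ref{eq:p}), the probability that at least $t$ of them are present is at most
\[\Big(\frac{2es^kp}{t}\Big)^t\le\Big(\frac{4es\,u^{k-2}}{n}\Big)^t\le\Big(\frac{4esu}{n}\Big)^{(1-2\eta)s}.\]
Here we used $u\le\beta$, which makes the last base smaller than $1$.

There are at most $(en/s)^s$ sets of size $s$. Also, $(n/s)^{2\eta}=(R/u)^{2\eta}=e^2u^{-2\eta}$. Hence the probability that some set of size $s$ fails is at most
\[\Big(e\,(n/s)^{2\eta}(4eu)^{1-2\eta}\Big)^s\le\big(4e^4u^{1-4\eta}\big)^s\le\big(4e^4\sqrt u\big)^s\le 4e^4\sqrt{s/L}\;2^{1-s}.\]
The sum over $s$ is $O(L^{-1/2})$. The hypothesis $L>\ln(n/L)$ implies $L\ge\frac12\ln n$, so this sum tends to $0$.
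\end{proof}

For the next definition and lemma, suppose that $\Phi$ satisfies the conclusion of Lemma \ref{lem:sparse}. Let
\[\delta(U)=|U|-(1+\eta)\,|\Phi[U]|.\]
Since $1-(1+\eta)(1-2\eta)\ge\eta$, we have
\begin{equation}\label{eq:delta}
\delta(U)\ge\eta|U|\qquad\text{whenever }|U|\le r.
\end{equation}
Counting each clause separately shows that
\begin{equation}\label{eq:sub}
\delta(U\cup V)+\delta(U\cap V)\le\delta(U)+\delta(V).
\end{equation}

\begin{definition}
Let $X$ be a set of at most $\eta r/2$ variables. Its {\bf closure} $\cl(X)$ is a set that minimizes $\delta$ among the supersets of $X$ with at most $r$ elements, and has the least size among these minimizers.
\end{definition}

We have $\delta(\cl(X))\le\delta(X)\le|X|$. By (\ref{eq:delta}), it follows that $|\cl(X)|\le r/2$ and $\cl(\emptyset)=\emptyset$.

\begin{lemma}\label{lem:extend}
Let $X\subseteq Y$ and $|Y|\le\eta r/2$. Then $\cl(X)\subseteq\cl(Y)$. Moreover, every assignment to $\cl(X)$ that satisfies $\Phi[\cl(X)]$ extends to an assignment to $\cl(Y)$ that satisfies $\Phi[\cl(Y)]$.
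\end{lemma}

\begin{proof}
Write $U=\cl(X)$ and $V=\cl(Y)$. The set $U\cup V$ contains $Y$ and has at most $r$ elements, so $\delta(U\cup V)\ge\delta(V)$. By (\ref{eq:sub}), $\delta(U\cap V)\le\delta(U)$. Since $U\cap V$ contains $X$, the choice of $U$ forces $U\subseteq V$.

Let $\mathcal C$ be any subset of $\Phi[V]\setminus\Phi[U]$, and let $N$ be the set of variables outside $U$ that occur in $\mathcal C$. By the choice of $U$,
\[0\le\delta(U\cup N)-\delta(U)\le|N|-|\mathcal C|.\]
By Hall's theorem, each clause of $\Phi[V]\setminus\Phi[U]$ can be matched to one of its variables in $V\setminus U$, with different clauses receiving different variables. Set each matched variable so as to satisfy its clause, and set the rest of $V\setminus U$ arbitrarily.
\end{proof}

\begin{theorem}\label{thm:width}
If $k\ge 3$ and $\Delta\ge\Delta_0$, then w.h.p.\ $w(\Phi_k(n,m))=\Omega(H)$.
\end{theorem}

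\begin{proof}
If $L\le\ln R$, then $H=O(1)$ and there is nothing to prove. Otherwise, assume the conclusion of Lemma \ref{lem:sparse}, and suppose that $\Phi$ has a refutation of width at most $\eta r/4$. We show by induction that each clause $C$ of the refutation is a logical consequence of $\Phi[\cl(\var(C))]$.

An input clause $C$ belongs to this sub-formula. Now let $C$ be the resolvent of $C_1$ and $C_2$, and put $Y=\var(C_1)\cup\var(C_2)$. Then $|Y|\le\eta r/2$. By the induction hypothesis and the first part of Lemma \ref{lem:extend}, both $C_1$ and $C_2$ are consequences of $\Phi[\cl(Y)]$. Hence so is $C$. By the second part of the lemma, every assignment to $\cl(\var(C))$ that satisfies $\Phi[\cl(\var(C))]$ extends to one that satisfies $\Phi[\cl(Y)]$. It therefore satisfies $C$.

For $C=\sqcup$, this says that the empty formula $\Phi[\emptyset]$ is unsatisfiable, which is false. Thus $w(\Phi)>\eta r/4=\beta L/(4\ln R)$. By (\ref{eq:H}), this is $\Omega(H)$.
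\end{proof}

\section{Copy Complexity of Random Formulas}
\label{sec:copy}

At lower densities, we allow different branches to share variables. Then there is no need to search for forks explicitly, because a greedy rule does at least as well.

{\em Unit propagation} extends a partial assignment by implied literals, one at a time, until a clause is falsified or no unit clause remains. The first outcome is called a {\em conflict}.

\begin{definition}
The {\bf look-ahead algorithm} starts with $\rho=\emptyset$ and proceeds recursively.
\begin{enumerate}
\item Extend $\rho$ by unit propagation. If a conflict occurs, return. If all variables are assigned without a conflict, report that $\Phi$ is satisfiable.
\item For each unassigned literal $y$, let $u(y)$ be the size of the assignment obtained from $\rho\cup\{y\}$ by unit propagation. Put $u(y)=\infty$ in case of a conflict.
\item Choose a variable $x$ that maximizes $\min\{u(x),u(\neg x)\}$, and recurse on $\rho\cup\{x\}$ and on $\rho\cup\{\neg x\}$. This step is called a {\em decision}.
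\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:look}
If $k\ge 3$ and $\Delta\ge\Delta_0$, then w.h.p.\ the look-ahead algorithm refutes $\Phi_k(n,m)$ with $O(H)$ decisions on every branch. It then runs in time $2^{O(H)}n^{O(1)}$ and produces a search tree of rank $O(H)$ with at most $n2^{O(H)}$ leaves.
\end{theorem}

\begin{proof}
Assume the conclusion of Lemma \ref{lem:main}. By part 3, $\Phi$ is unsatisfiable. Consider an assignment $\rho$ at which a decision is made. No clause is unit or falsified under $\rho$, so parts 2 and 3 give $|\rho|<M_0$.

By part 1, there is a fork of length $b(|\rho|)-|\rho|$ over $\rho$. If unit propagation from the first literal of either chain ends without a conflict, then it makes the whole chain true. The first variable $x$ of the fork thus satisfies
\[\min\{u(x),u(\neg x)\}\ge b(|\rho|).\]
The variable chosen by the algorithm satisfies this inequality too. Hence, if the next decision on the branch is made at $\rho'$, then $|\rho'|+1$ lies in a later block than $|\rho|+1$. So each branch has at most $d=O(H)$ decisions.

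Represent each propagation step by a query with one side leaf, as in Section \ref{sec:var}. There are at most $2^d$ other leaves, and each inner node lies above one of them. The search tree therefore has at most $n2^d+1$ leaves. By induction, a subtree with at most $h$ decisions on each branch has rank at most $h+1$. Each recursive call takes polynomial time, which gives the time bound.
\end{proof}

\begin{theorem}\label{thm:tight}
For every $k\ge3$, there are positive constants $\Delta_0,c_1,c_2$ such that, if $\Delta\ge\Delta_0$, then w.h.p.\ $\Phi=\Phi_k(n,m)$ satisfies
\begin{gather*}
c_1H\le w(\Phi)\le c_2H,\qquad c_1H\le\spc(\Phi)\le c_2H,\\
2^{c_1H}\le T(\Phi)\le n2^{c_2H},\qquad n^{-k-1}2^{c_1H}\le\cc(\Phi)\le n2^{c_2H}.
\end{gather*}
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem \ref{thm:look}, Lemma \ref{lem:tree} and (\ref{eq:cc}).

Theorem \ref{thm:width} gives the lower bound on width. Since $\sqcup\notin\Phi$, we have $T(\Phi)\ge2$. By Lemma \ref{lem:cited}, both $\spc(\Phi)$ and $\log_2T(\Phi)$ are then at least
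\[\max\{1,\,w(\Phi)-k-1\}\ \ge\ \frac{w(\Phi)}{k+2}.\]
The lower bound on copy complexity follows from (\ref{eq:cc}) and $|\Phi|\le2n^k$.
\end{proof}

\begin{corollary}\label{cor:threshold}
Let $k\ge3$ and $\Phi=\Phi_k(n,m)$.
\begin{enumerate}
\item There is a constant $C$ such that, if $m\ge Cm^*$, then w.h.p.\ $\Phi$ has a Var-ROR refutation, and so $\cc(\Phi)=1$.
\item For every $A>0$, there is a constant $c=c(k,A)>0$ such that, if $m\le cm^*$, then w.h.p.\ $T(\Phi)\ge\cc(\Phi)>n^A$. In particular, $\Phi$ then has no ROR refutation.
\item For every $c>0$, there is a constant $A=A(k,c)$ such that, if $m\ge cm^*$, then w.h.p.\ $T(\Phi)\le n^A$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part 1 is Theorem \ref{thm:var}. Since $T$ and $\cc$ do not increase when clauses are added, it suffices to prove parts 2 and 3 for $m=cm^*$. In that case,
\[H=(1+o(1))\,\frac{c^{-1/(k-2)}}{k-2}\,\ln n,\]
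and both parts follow from Theorem \ref{thm:tight}.
\end{proof}

At the density where \cite{BKPS02} obtained polynomial size, even bounded width and bounded clause space are available. This is optimal as well.

\begin{corollary}
Let $k\ge3$. If $m=\Omega(n^{k-1}/(\ln n)^{k-2})$, then w.h.p.\ $\Phi_k(n,m)$ has width and clause space $O(1)$. If $m=o(n^{k-1}/(\ln n)^{k-2})$, then w.h.p.\ both exceed any given constant.
\end{corollary}

\begin{proof}
For $m=cn^{k-1}/(\ln n)^{k-2}$ with $c>0$ fixed, $H$ tends to $1+c^{-1/(k-2)}/(k-2)$. Apply Theorem \ref{thm:tight} and monotonicity.
\end{proof}

\section{Conclusion}
\label{sec:conc}

For random $k$CNF formulas with fixed $k\ge3$, Var-ROR refutations, ROR refutations and polynomial size tree-like refutations all appear at $\Theta(n^{k-1}/(\log n)^{2k-4})$ clauses. Although read-once refutability is {\bf NP-complete}, these refutations can w.h.p.\ be found in polynomial time within a constant factor of the density at which they first exist. For all sufficiently large densities, we also determined the order of the width and clause space, and the order of the exponent in tree-like size and copy complexity, up to polynomial factors.

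Two questions remain. First, our constants do not match, and we do not know whether the thresholds for Var-ROR and ROR have the same leading constant. Second, our lower bound on size applies only to tree-like refutations. We do not know whether unrestricted resolution has polynomial size refutations for some $m=o(m^*)$.

\begin{thebibliography}{99}

\bibitem{AK18}
O.~Angel and B.~Kolesnik.
Sharp thresholds for contagious sets in random graphs.
{\em Annals of Applied Probability}, 28(2), 2018.

\bibitem{Ats04}
A.~Atserias.
On sufficient conditions for unsatisfiability of random formulas.
{\em Journal of the ACM}, 51(2), 2004.

\bibitem{AD08}
A.~Atserias and V.~Dalmau.
A combinatorial characterization of resolution width.
{\em Journal of Computer and System Sciences}, 74(3), 2008.

\bibitem{BKPS02}
P.~Beame, R.~Karp, T.~Pitassi and M.~Saks.
The efficiency of resolution and Davis--Putnam procedures.
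{\em SIAM Journal on Computing}, 31(4), 2002.

\bibitem{BG03}
E.~Ben-Sasson and N.~Galesi.
Space complexity of random formulae in resolution.
{\em Random Structures and Algorithms}, 23(1), 2003.

\bibitem{BW01}
E.~Ben-Sasson and A.~Wigderson.
Short proofs are narrow---resolution made simple.
{\em Journal of the ACM}, 48(2), 2001.

\bibitem{CS88}
V.~Chv\'atal and E.~Szemer\'edi.
Many hard examples for resolution.
{\em Journal of the ACM}, 35(4), 1988.

\bibitem{DDKB98}
G.~Davydov, I.~Davydova and H.~Kleine B\"uning.
An efficient algorithm for the minimal unsatisfiability problem for a subclass of CNF.
{\em Annals of Mathematics and Artificial Intelligence}, 23, 1998.

\bibitem{ET01}
J.~L. Esteban and J.~Tor\'an.
Space bounds for resolution.
{\em Information and Computation}, 171(1), 2001.

\bibitem{FKR17}
U.~Feige, M.~Krivelevich and D.~Reichman.
Contagious sets in random graphs.
{\em Annals of Applied Probability}, 27(5), 2017.

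\bibitem{IM95}
K.~Iwama and E.~Miyano.
Intractability of read-once resolution.
In {\em Proceedings of the 10th Structure in Complexity Theory Conference}, 1995.

\bibitem{KWS16}
H.~Kleine B\"uning, P.~Wojciechowski and K.~Subramani.
On the computational complexity of read once resolution decidability in 2CNF formulas.
arXiv:1610.04523, 2016.

\bibitem{KC26}
O.~Kullmann and E.~Clewer.
Simple minimally unsatisfiable subsets of 2-CNFs.
arXiv:2603.10944, 2026.

\bibitem{LA97}
C.~M. Li and Anbulagan.
Heuristics based on unit propagation for satisfiability problems.
In {\em Proceedings of IJCAI}, 1997.

\bibitem{SS88}
S.~Shelah and J.~Spencer.
Zero-one laws for sparse random graphs.
{\em Journal of the American Mathematical Society}, 1(1), 1988.

\bibitem{Sze01}
S.~Szeider.
NP-completeness of refutability by literal-once resolution.
In {\em Proceedings of IJCAR}, 2001.

\end{thebibliography}

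\end{document}
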